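\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pv}{\mathbf{v}}
\newcommand{\rv}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\supval}{\mathit{supval}}
\newcommand{\runin}[1]{\smallskip\noindent\emph{#1}}

\title{An Elementary Approach for Stochastic Shortest Path Bounds\\ on Succinct MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Fu, Goharshady and Okati proved that linear potential functions bound the
stochastic shortest path value of a succinct Markov decision process from above, and that the
best such bound is computable in polynomial time. We give simpler proofs of both statements.
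(a)~The bound follows by adding up one inequality along a run and using independence.
Martingales are not needed, and neither is the hypothesis of bounded differences.
(b)~A potential function is necessarily a multiple of the loop guard plus a constant, so the
best bound comes from the largest reward-to-drift ratio among the rules. Farkas' Lemma and
linear programming are not needed.
\end{abstract}

\section{Introduction}

\noindent\emph{Succinct MDPs.}
A succinct Markov decision process (MDP) is a while loop with one linear guard. In each
iteration a scheduler selects one of finitely many randomized linear update rules and collects
a reward, which may be negative. The stochastic shortest path (SSP) problem asks how large the
expected total reward can be.

\runin{The main theorem.}
The central result of Chatterjee, Fu, Goharshady and Okati~\cite[Theorem~1]{CFGO} is that every
\emph{linear upper potential function} gives an upper bound on this value. Its algorithmic
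counterpart~\cite[Theorem~4]{CFGO} finds the best such bound in polynomial time. The first is
proved by constructing a supermartingale and applying the Optional Stopping Theorem (OST), the
second by Farkas' Lemma and polynomial-time linear programming.

\runin{Our contributions.}
\begin{enumerate}
\item We prove the central result in one paragraph and under fewer hypotheses
(Theorem~\ref{thm:upper}).
\item We prove the algorithmic result by writing down the optimum
(Theorem~\ref{thm:algorithm}).
\item The same arguments handle lower bounds, without quadratic programming. Here the statement
in~\cite{CFGO} needs an additional termination hypothesis (Remark~\ref{rem:counter}).
\end{enumerate}

\runin{Comparison with the martingale approach.}
In~\cite{CFGO}, linearity serves the algorithms and plays no part in the soundness proof. We
use it from the start: it makes the random fluctuation of the potential in one iteration
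\emph{independent of the state}. There is then no need to condition on the past, so
filtrations, conditional expectations, supermartingales and the OST all drop out. We use two
facts about expectation. It is multiplicative on independent variables, and
$\E\sum_n Z_n=\sum_n\E Z_n$ whenever $\sum_n\E|Z_n|<\infty$.

\section{Definitions and Examples}

The model is that of~\cite{CFGO}, and we cite the numbering of its arXiv version.

\subsection{Succinct Markov Decision Processes}

\noindent\emph{Syntax.}
A succinct MDP is a program
\[
\textbf{while}\ \phi\ \textbf{do}\ Q_1\ \square\ \cdots\ \square\ Q_k\ \textbf{od}
\]
acting on a real vector $\pv$, the \emph{valuation}. The guard $\phi$ is $g(\pv)\ge0$ or
$g(\pv)>0$ for an affine function $g$. Rule $Q_\ell$ replaces $\pv$ by $F_\ell(\pv,\rv)$, where
$F_\ell$ is affine and $\rv$ is a vector of freshly sampled values. Each coordinate of $\rv$
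has its own distribution and ranges over its own closed subset of $\mathbb{R}$, such as the
support of that distribution. The rule earns a bounded measurable reward $R(\rv,\ell)$. We
write $\E_\rv$ for the mean over one sample, and $r_\ell:=\E_\rv R(\rv,\ell)$.

\runin{Semantics.}
Let $\rv_0,\rv_1,\dots$ be independent samples and let $\pv_0\models\phi$. In iteration $n$, a
\emph{scheduler} picks a rule $\ell_n$ as a measurable function of the history, without seeing
$\rv_n$, and $\pv_{n+1}:=F_{\ell_n}(\pv_n,\rv_n)$. The run stops at the first time $T$ with
$\pv_T\not\models\phi$. The event
\[
A_{n,\ell}:=\{n<T\text{ and }\ell_n=\ell\}
\]
is determined by $\rv_0,\dots,\rv_{n-1}$, so it is \emph{independent of $\rv_n$}. Exactly $T$
of these events occur, so $\sum_{n,\ell}\Prob(A_{n,\ell})=\E T$.

\subsection{Stochastic Shortest Path}

Call a scheduler \emph{proper} from $\pv_0$ if $\E T<\infty$. The total reward is
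$C:=\sum_{n<T}R(\rv_n,\ell_n)$, and $\supval(\pv_0)$ is the supremum of $\E C$ over proper
schedulers, with $\sup\emptyset=-\infty$.\footnote{Properness is required in Section~2.2
of~\cite{CFGO} and in the proof of its Theorem~1, although its Definition~3 does not repeat the
requirement. Without it the theorem fails: take the guard $x\ge1$, the rule $x:=x+1$ with
reward $1$, and $h(x)=-x$.} Bounds on the infimum follow by negating the rewards.

\begin{example}[Gambler's Ruin~\cite{CFGO}]\label{ex:gambler}
The guard is $x\ge1$. There are two bets, won with probabilities $0.4$ and $0.3$. Winning
increments $x$ and earns reward $1$, while losing decrements $x$.
\end{example}

\section{Theoretical Results}

\noindent\emph{Notation.}
An \emph{exit} is a triple $(\pv,\rv,\ell)$ with $\pv\models\phi$ and
$F_\ell(\pv,\rv)\not\models\phi$.

\subsection{Upper Bounds}

\begin{definition}[\cite{CFGO}]
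A real function $h$ on valuations is a \emph{linear upper potential function} (LUPF), with
constants $K,K',M$, if
\begin{itemize}
\item[(C1)] $h$ is affine;
\item[(C2)] $K\le h(F_\ell(\pv,\rv))\le K'$ for every exit $(\pv,\rv,\ell)$;
\item[(C3)] $h(\pv)\ge\E_\rv h(F_\ell(\pv,\rv))+r_\ell$ for all $\pv\models\phi$ and all $\ell$;
\item[(C4)] $|h(F_\ell(\pv,\rv))-h(\pv)|\le M$ for all $\pv\models\phi$ and all $\rv,\ell$.
\end{itemize}
\end{definition}

Informally, (C3) says that the expected drop in potential pays for the expected reward. The
mean in (C3) is understood to be finite, which is automatic under (C4).

\begin{theorem}\label{thm:upper}
Every LUPF $h$ satisfies $\supval(\pv_0)\le h(\pv_0)-K$ at every $\pv_0\models\phi$.
This remains true without (C4) and without the bound $K'$ in (C2).
\end{theorem}

\noindent\emph{Proof idea.}
On every single run, the drop in potential pays for the reward up to an error that depends only
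on the rule and the fresh sample. The scheduler must choose the rule before it sees the sample,
so on average it gains nothing from these errors.

\begin{proof}
As $h$ and $F_\ell$ are affine, $h(F_\ell(\pv,\rv))+R(\rv,\ell)$ is a function of $\pv$ plus a
function of $\rv$. Subtracting its mean over $\rv$ therefore leaves a function $\xi_\ell(\rv)$
of $\rv$ alone, integrable and with mean zero. Condition (C3) now reads
\begin{equation}\label{eq:step}
R(\rv,\ell)\le h(\pv)-h(F_\ell(\pv,\rv))+\xi_\ell(\rv)\qquad\text{for }\pv\models\phi .
\end{equation}
Fix a proper scheduler and add up \eqref{eq:step} along the run, which is almost surely finite.
The potentials telescope and $h(\pv_T)\ge K$, so
\begin{equation}\label{eq:run}
C\le h(\pv_0)-K+\sum_{n,\ell}\mathbf{1}_{A_{n,\ell}}\,\xi_\ell(\rv_n).
\end{equation}
Since $A_{n,\ell}$ is independent of $\rv_n$, every term of the series has mean zero, and the
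means of the absolute values add up to
$\sum_{n,\ell}\Prob(A_{n,\ell})\,\E_\rv|\xi_\ell|\le\E T\cdot\max_\ell\E_\rv|\xi_\ell|<\infty$.
Hence the series has mean zero, and $\E C\le h(\pv_0)-K$.
\end{proof}

\subsection{Lower Bounds}

A \emph{linear lower potential function} (LLPF) is defined like an LUPF, with (C3) replaced by
\begin{itemize}
\item[(C3$'$)] some rule $\ell$, the \emph{witness}, satisfies
$h(\pv)\le\E_\rv h(F_\ell(\pv,\rv))+r_\ell$ for all $\pv\models\phi$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $h$ be an LLPF and let $\pv_0\models\phi$. If the scheduler that always picks the witness
is proper from $\pv_0$, then $\supval(\pv_0)\ge h(\pv_0)-K'$.
\end{theorem}

\begin{proof}
For that scheduler, \eqref{eq:step} and \eqref{eq:run} hold with $\ge$ in place of $\le$ and
$K'$ in place of $K$. The series has mean zero as before.
\end{proof}

\begin{remark}\label{rem:counter}
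The properness hypothesis is absent from~\cite[Theorem~2]{CFGO}, but it cannot be omitted. Take
the guard $x\ge1$, the rules $x:=x\pm1$ (with a fair random sign) and $x:=x-1$, and zero
rewards. Then $h(x)=x$ is an LLPF with $K'=1$, witnessed by the first rule. Yet
$\supval(x)=0<h(x)-K'$ for $x>1$.
\end{remark}

\section{Computational Results}

The input gives, as rational numbers, the coefficients of the program, the initial valuation
$\pv_0\models\phi$, the mean rewards, and the mean and range endpoints of each sampled
coordinate. Endpoints may be infinite. The \emph{best linear upper bound} is the quantity
optimized in~\cite{CFGO}: the infimum of $h(\pv_0)-K$ over all LUPFs and their admissible
constants. We assume that an exit exists, so that $g$ is not constant. Remark~\ref{rem:noexit}
covers loops that can never stop.

\subsection{Computational Approach for Upper Bound}

There are two steps: (i)~we show that only one coefficient of $h$ matters; (ii)~we observe that
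the bound is monotone in this coefficient.

Call the MDP a \emph{walk} if, for every $\ell$, the step $g(F_\ell(\pv,\rv))-g(\pv)$ is a
bounded function $s_\ell(\rv)$ of $\rv$ alone. For a walk, define the \emph{drifts}
$d_\ell:=\E_\rv s_\ell(\rv)$ and the largest downward step $D:=-\inf_{\ell,\rv}s_\ell(\rv)$.
Since an exit exists, $D>0$.

\begin{lemma}\label{lem:guard}
If $h$ satisfies (C1), (C2) and (C4), then $h=\alpha g+\beta$ for some reals $\alpha,\beta$.
Moreover, $\alpha=0$ unless the MDP is a walk.
\end{lemma}

\begin{proof}
Take an exit $(\pv,\rv,\ell)$ and any direction $\w$ along which $g$ is constant. After
replacing $\w$ by $-\w$ if necessary, the affine function $t\mapsto g(F_\ell(\pv+t\w,\rv))$ is
nonincreasing. Then $(\pv+t\w,\rv,\ell)$ is an exit for all $t\ge0$, and (C2) and (C4) give
$K-M\le h(\pv+t\w)\le K'+M$. So the affine function $h$ is constant along every direction along
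which $g$ is constant, that is, $h=\alpha g+\beta$.

If $\alpha\ne0$, then (C4) bounds the step of every rule by $M/|\alpha|$ on the half-space
$\phi$. An affine function of $\pv$ that is bounded on a half-space is constant, so the MDP is
a walk.
\end{proof}

\noindent\textbf{The Algorithm $\mathsf{BestRatio}$.}
\begin{enumerate}
\item \emph{Shape.} If the MDP is not a walk, return $0$ if all $r_\ell\le0$, and ``no LUPF''
otherwise.
\item \emph{Feasibility.} If the interval
$I:=\{\alpha\mid r_\ell+\alpha d_\ell\le0\text{ for all }\ell\}$ is empty, return ``no LUPF''.
\item \emph{Optimum.} With the conventions $\max\emptyset=-\infty$ and $-\infty\cdot0=0$, return
\[
\alpha^*g(\pv_0)+\max(\alpha^*,0)\,D,\qquad\text{where}\quad
\alpha^*:=\max_{\ell:\,d_\ell<0}\frac{r_\ell}{|d_\ell|}.
\]
\end{enumerate}

\runin{Correctness and running time.}
By Lemma~\ref{lem:guard}, the only candidates in Step~1 are constants. A constant is an LUPF
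exactly when all $r_\ell\le0$, and its best bound is $0$.

In a walk, every $h=\alpha g+\beta$ satisfies (C1) and (C4), and (C3) says $\alpha\in I$. The
value of $g$ after an exit lies in $[-D,0]$. It comes arbitrarily close to both ends, because a
step $s<0$ from a suitable $\pv\models\phi$ lands on any prescribed value in $(s,0)$. So (C2)
holds, and its optimal constants give
\begin{equation}\label{eq:bounds}
h(\pv_0)-K=\alpha g(\pv_0)+\max(\alpha,0)\,D,\qquad
h(\pv_0)-K'=\alpha g(\pv_0)+\min(\alpha,0)\,D .
\end{equation}
Both expressions are nondecreasing in $\alpha$, as $g(\pv_0)\ge0$. The best upper bound is
therefore obtained at the left end of $I$, which is $\alpha^*$ (as a limit if
$\alpha^*=-\infty$).

To test for a walk, check that $g\circ F_\ell$ and $g$ have the same $\pv$-coefficients and
that each sampled coordinate occurring in $s_\ell$ has bounded range. Substituting means and
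endpoints into the $s_\ell$ gives the $d_\ell$ and $D$. The rest is a comparison of at most $k$
ratios. This proves the following result.

\begin{theorem}\label{thm:algorithm}
The best linear upper bound on $\supval(\pv_0)$ is computable in time polynomial in the size of
the succinct description.
\end{theorem}

\begin{example}
In Example~\ref{ex:gambler} we have $g=x-1$, $D=1$, $(r_1,d_1)=(0.4,-0.2)$ and
$(r_2,d_2)=(0.3,-0.4)$. Hence $\alpha^*=2$ and $\supval(x)\le2x$.
\end{example}

\subsection{Computational Approach for Lower Bound}

Lemma~\ref{lem:guard} applies to LLPFs too. If the MDP is not a walk, the best candidate bound
is $0$, witnessed by any rule with $r_\ell\ge0$; properness must then be established
separately. In a walk, $\ell$ is a witness exactly when $r_\ell+\alpha d_\ell\ge0$, and by
\eqref{eq:bounds} one takes $\alpha$ as large as possible. This replaces the use of Motzkin's
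Transposition Theorem and quadratic programming in~\cite[Theorem~6]{CFGO}. For walks we can
also settle properness.

\begin{theorem}\label{thm:gap}
In a walk with at least one negative drift, the best lower bound given by
Theorem~\ref{thm:lower} is $L:=\alpha^*g(\pv_0)+\min(\alpha^*,0)\,D$. If an LUPF exists, then
$L\le\supval(\pv_0)\le L+|\alpha^*|D$.
\end{theorem}

\begin{proof}
Always pick rule $\ell$, and let $T_m:=\min(T,m)$. By independence,
\[
-D\le\E g(\pv_{T_m})=g(\pv_0)+\sum_{n<m}\Prob(A_{n,\ell})\,d_\ell=g(\pv_0)+d_\ell\,\E T_m .
\]
If $d_\ell<0$, this bounds $\E T_m$ uniformly in $m$, so $\E T<\infty$. Conversely, if
$\E T<\infty$, the same computation applies to $T$ itself, and $g(\pv_T)<g(\pv_0)$ forces
$d_\ell<0$. The usable witnesses are thus the rules with $d_\ell<0$, and such a rule allows
exactly the slopes $\alpha\le r_\ell/|d_\ell|$. Both claims now follow from \eqref{eq:bounds}
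at $\alpha=\alpha^*$ and Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Remarks}

\begin{remark}[Loops without exits]\label{rem:noexit}
If there is no exit, we return the exact value $-\infty$. This is also the best bound from any
LUPF, since $K$ is unconstrained. The case is recognized by comparing coefficients. It occurs
if $g$ is constant. Otherwise, an affine function bounded below on $\phi$ is a nonnegative
multiple of $g$ plus a constant. So rule $\ell$ has no exit exactly when
$g(F_\ell(\pv,\rv))=\lambda g(\pv)+q(\rv)$ with $\lambda\ge0$ and $\inf q\ge0$, where the last
inequality must be strict if $\lambda=0$ and the guard is strict.
\end{remark}

\begin{remark}[Dropping (C4)]
The second sentence of Theorem~\ref{thm:upper} gives new bounds. The loop with guard $x\ge1$,
rule $x:=x/2$ and reward $1$ has no LUPF, by Lemma~\ref{lem:guard}. But $h(x)=2x$ satisfies
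(C1)--(C3) with $K=1$, so $\supval(x)\le2x-1$.
\end{remark}

\begin{remark}[Variants of the model]
The proof of Theorem~\ref{thm:upper} uses (C2) and (C3) only at valuations that a run visits,
so it applies unchanged to integer variables. It also covers randomized schedulers, for which
$A_{n,\ell}$ is still independent of $\rv_n$.
\end{remark}

\section{Case Studies}

The three gambling models of~\cite{CFGO} are walks with $g=x-1$, $D=1$ and only negative
drifts, so their best upper bound is $\alpha^*x$. The values below are computed by hand and
agree with the upper bounds that were obtained there with a solver.

\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
MDP & Rule with the best ratio & $r_\ell$ & $d_\ell$ & Upper bound\\
\hline\hline
Gambler's Ruin & first bet & $2/5$ & $-1/5$ & $2x$\\
Mini-roulette & 11-to-1 bet & $11/13$ & $-1/13$ & $11x$\\
American Roulette & 2-to-1 bet & $12/19$ & $-1/38$ & $24x$\\
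\hline
\end{tabular}
\end{center}

\section{Related Works}

\noindent\emph{Classical ingredients.}
Telescoping a potential is the method of amortized analysis~\cite{Tarjan}, and splitting an
increment into its mean and a centered part is the idea behind Doob's
decomposition~\cite{Williams}. Our treatment of the series in \eqref{eq:run} is the textbook
proof of Wald's identity~\cite{Wald}, which goes back to Wolfowitz~\cite{Wolfowitz} and to
Kolmogorov and Prokhorov~\cite{KP}. What we add is the observation that (C1) brings the theorem
within reach of this argument, together with Lemma~\ref{lem:guard}.

\runin{Cost analysis of probabilistic programs.}
For nonnegative costs and potentials, upper bounds follow from monotonicity~\cite{NCH}, but
Theorem~\ref{thm:upper} allows both to be negative. The later treatments of signed costs and of
lower bounds that we know of rely on versions of the OST~\cite{WFG,HKGK,WHR,SWKO}. Among them,
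Schreuder et al.~\cite{SWKO} also exploit linear updates with additive noise, in order to
verify an OST precondition from bounds on eigenvalues and moments. These works cover nonlinear
potentials, which our argument does not address.

\runin{Comparison with~\cite{GGH}.}
The closest work in method is that of Giesl, Giesl and Hark. They reduce a loop to a random
walk on the value of its guard and bound its running time by Wald's identity. Their Theorem~21
is the precedent for our Theorem~\ref{thm:gap}. Estimates of the form ``counter value divided
by drift'' also appear for one-counter MDPs~\cite{BKNW}.
\begin{itemize}
\item \emph{Problem difference:} the loops of~\cite{GGH} have constant increments, unit costs
and no scheduler. Here there are general affine updates, signed rewards and nondeterminism.
\item \emph{Result difference:} in~\cite{GGH} the walk comes from the syntax of the program.
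Lemma~\ref{lem:guard} derives it from the existence of a nonconstant potential, and
Theorem~\ref{thm:upper} does not need a walk at all.
\end{itemize}

\section{Conclusion}

The upper bound theorem for succinct MDPs follows from a telescoping sum and independence, and
the optimal bound is given by a maximum of ratios. The proof of Theorem~\ref{thm:upper} never
uses the shape of the guard, whereas Lemma~\ref{lem:guard} needs a single half-space. A natural
next question is which conjunctions of linear guards still admit a closed form.

\end{document}
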